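\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\HH{\mathbb H}
\def\Pc{\mathcal P}\def\Ac{\mathcal A}\def\Lc{\mathcal L}\def\Rc{\mathcal R}
\def\Hc{\mathcal H}\def\Gc{\mathcal G}\def\Ec{\mathcal E}\def\Cc{\mathcal C}
\def\Tc{\mathcal T}\def\Jc{\mathcal J}\def\e{\varepsilon}
\def\bb{\mathbf b}\def\bs{\mathbf s}\def\bS{\boldsymbol\Sigma}\def\bk{\mathbf k}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\Cov}{Cov}

\title[Comparison with Fleming--Viot resampling]{Comparison of viscosity solutions for Isaacs equations on the Wasserstein space with Fleming--Viot resampling}
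\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a comparison principle for second-order Isaacs equations on $\Pc_2(\R^d)$ that contain the Fleming--Viot operator together with idiosyncratic and common noise. Both players may control all three noises, each noise may degenerate, and $d$ is arbitrary. The dynamics have bounded Lipschitz coefficients, and the resampling rate does not depend on the position of the particle. The semisolutions are semicontinuous and bounded on one side. The proof rests on a version of Ishii's lemma on the space of couplings. As an application, the values of games driven by a resampled particle system converge to the unique viscosity solution.
\end{abstract}
\maketitle

\section{Introduction}

We study parabolic equations on the Wasserstein space that involve two kinds of second derivative in the measure. The first is the partial Hessian $\Hc u(\mu)=D_z^2u((\mathrm{id}+z)_\sharp\mu)|_{z=0}$, which comes from a noise that moves mass. The second is the Fleming--Viot operator
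\begin{equation}\label{eq:R}
\Rc u(\mu)=\int\frac{\delta^2u}{\delta\mu^2}(\mu,x,x)\,\mu(dx)-\iint\frac{\delta^2u}{\delta\mu^2}(\mu,x,x')\,\mu(dx)\mu(dx'),
\end{equation}
which comes from a noise that reweights mass. It describes genetic drift in a large population \cite{FV,EK}, and the sampling error of a particle approximation that is frequently resampled. A model equation, with $a=(i,j)$, is
\begin{multline}\label{eq:model}
-\partial_tu=\sup_i\inf_j\Big\{\int\Big(b^a\cdot D_\mu u+\tfrac12\Tr(\sigma^a\sigma^{a\top}D_{x\mu}u)\Big)d\mu\\
+\tfrac12\Tr(\tilde\sigma^a\tilde\sigma^{a\top}\Hc u)+\tfrac12\gamma^a\Rc u+\ell^a\Big\}.
\end{multline}

Bayraktar, Ekren and Zhang \cite[Theorem 3.2]{BEZ} proved comparison for fully nonlinear equations without the term $\Rc u$, provided that one semisolution is Lipschitz in a Fourier--Wasserstein metric. Our Theorem~\ref{thm:comp} allows the equation to be fully nonlinear and nonconvex in $\Rc u$ as well. It holds in every dimension, for semicontinuous semisolutions and bounded Lipschitz coefficients, and it needs no nondegeneracy. The common noise may depend on the state, the law and the controls. As in \cite{BEZ}, there may be an additional finite-dimensional variable. The resampling rate may depend on the controls and, through a positive factor, on the law, but not on $x$. We work with Hamiltonians in Isaacs form; Remark~\ref{rmk:scope} compares this with the abstract hypothesis of \cite{BEZ}.

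The new term defeats the usual penalizations. Take $\mu=\delta_0$ and $\mu'=(1-p)\delta_0+p\delta_x$. A squared Fourier--Wasserstein distance between them is of order $p^2$. Resampling makes it grow at a rate of order $p$, however the two noises are coupled. The quantity $W_2^2$ behaves well under resampling, because one can resample a coupling of $\mu$ and $\mu'$, but it is not smooth. We therefore prove an Ishii lemma in which the test function depends on a coupling (Theorem~\ref{thm:ishii}). There are two steps.

First, we regularize by entropy. Mutual information does not increase when the two coordinates of a coupling move independently, and a dimension count bounds the effect of resampling on it. This proves the lemma when the two copies have \emph{independent} idiosyncratic noises.

Comparison requires the \emph{same} noise in both copies. In the second step we observe that, at a maximum point, the coupling solves an optimal transport problem, so its support avoids certain pairs of small balls. We construct a microscopic corrector that turns this into a definite gain in the viscosity inequality, whatever the resampling rate. The gain pays for a fixed increase in the correlation of the two noises. After finitely many repetitions the correlation equals one.

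We now describe related work. The Lipschitz assumption of \cite{BEZ} was removed in \cite{BEHZ1}. Daudin, Jackson and Seeger \cite{DJS} treat nonconvex Hamiltonians on the torus when the second-order terms are linear. Uncontrolled state-dependent common noise is considered in \cite{BCEQTZ} for Bellman equations, with a modified notion of supersolution. Smooth uncontrolled state- and law-dependent common noise is considered in \cite{BEHZ2} for $d=1$. None of these equations contains $\Rc$. See also \cite{BL} for unbounded solutions of first-order equations, \cite{EHLT} for finite measures, and \cite{CKLS} for measure-valued martingales, where there is no spatial motion. Resampling or branching noise appears in finite-state mean field games \cite{BCCD} and in the verification theory for controlled superprocesses \cite{Oc}. We know of no earlier comparison theorem on $\Pc_2(\R^d)$ for equations that are nonconvex in $\Rc u$.

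Several tools are borrowed. The projection argument in Lemma~\ref{lem:smooth} is due to Lions \cite{Li}, and it is adapted to measures in \cite{BEZ}. Moment penalization comes from \cite{SY}, and Lemma~\ref{lem:var} follows the scheme of \cite{BP}. Couplings are used in comparison proofs in \cite{GMS,DFKN}, and a different entropy penalization is used in \cite{DS}. Our treatment of entropic transport follows \cite{CL,CDPS}. The corrector is built from Hopf's barrier and is used as in Evans' perturbed test function method \cite{Ev}.

Section 2 introduces the operators. Section 3 states the main results and Section 4 gives the application. Section 5 contains auxiliary lemmas, and Sections 6--8 prove the three theorems.

\medskip\noindent\textbf{Notation.}
We write $\mu(f)=\int f\,d\mu$ and $W_2^2(\mu,\mu')=\min\E|X-X'|^2$ over $X\sim\mu$, $X'\sim\mu'$. Set $\Theta=[0,T]\times\R^m\times\Pc_2(\R^d)$ and $\mathring\Theta=\Theta\cap\{t<T\}$. For $\theta=(t,y,\mu)$ put $e=(t,y)$. The metric on $\Theta$ is given by $d_\Theta^2(\theta,\theta')=|e-e'|^2+W_2^2(\mu,\mu')$. The marginals of $\pi\in\Pc(\R^d\times\R^d)$ are $\pi^1,\pi^2$. Relative entropy is denoted by $\Ent(\cdot|\cdot)$. The $l$-th column of a matrix $\bs$ is $\bs_l$. A \emph{sign vector} has independent entries, uniform on $\{-1,1\}$.

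\section{Derivatives and second-order operators}

\subsection{Smooth functions of measures}
Fix $\lambda=d+4$. For $n\le2d$, the map $x\mapsto\delta_x\in H^{-\lambda}(\R^n)$ is bounded and has bounded continuous derivatives up to order three. Hence narrow convergence of probability measures implies convergence in $H^{-\lambda}$. Moreover, $\Theta$ has a Lipschitz injection into the Hilbert space $\HH=\R^{1+m}\times H^{-\lambda}(\R^d)$.

As usual, $D_\mu\Psi=D_x\frac{\delta\Psi}{\delta\mu}$ and $D_{x\mu}\Psi=D_x^2\frac{\delta\Psi}{\delta\mu}$. A \emph{test function} on $\Theta$ is a finite sum
\[
\phi(\theta)=\phi_0(\theta)+\sum_k\psi_k(t)\mu(f_k),
\]
where $\phi_0\in C^2(\HH)$, $\psi_k\in C^2(\R)$, and $f_k\in C^2(\R^d)$ has a bounded Hessian. These functions are partially $C^2$-regular in the sense of \cite{BEZ}.

\subsection{The operators}
Let $\bb$ be a vector field and $\bS\ge0$, $\bs$ matrix fields on $\R^n$, and let $\gamma\ge0$. Define
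\begin{gather}
\Ac[\bb,\bS,\bs,\gamma]\Psi(\pi)=\pi\Big(\bb\cdot D_\mu\Psi+\tfrac12\Tr(\bS D_{x\mu}\Psi)\Big)+\tfrac12\Hc_{\bs}\Psi(\pi)+\tfrac\gamma2\Rc\Psi(\pi),\label{eq:A}\\
\Hc_{\bs}\Psi(\pi)=\sum_l\frac{d^2}{d\tau^2}\Psi\big((\mathrm{id}+\tau\bs_l)_\sharp\pi\big)\Big|_{\tau=0}.\notag
\end{gather}
For constant $\bs$ we have $\Hc_{\bs}=\Tr(\bs\bs^\top\Hc)$.

Suppose that $\Psi(\pi)=G(\pi(\bk))$, where $\bk$ is a $C^3_b$ map into a Hilbert space and $G$ is $C^2$. The chain rule gives $\Ac\Psi=DG[B]+\frac12\Tr(D^2G\,Q)$, where
\begin{equation}\label{eq:BQ}
\begin{aligned}
B&=\pi\big(\bb\cdot D\bk+\tfrac12\Tr((\bS+\bs\bs^\top)D^2\bk)\big),\\
Q&=\sum_l\pi(\bs_l\cdot D\bk)^{\otimes2}+\gamma\Cov_\pi(\bk).
\end{aligned}
\end{equation}
Let $P\uparrow I$ be finite-rank orthogonal projections. For bounded coefficients,
\begin{equation}\label{eq:tail}
\Tr(P^\perp Q)\le C\pi\big(|P^\perp\bk|^2+|P^\perp D\bk|^2\big)\to0,
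\end{equation}
uniformly over tight families of $\pi$.

\section{Viscosity solutions and main results}

\subsection{The equation}
Let $I,J$ be arbitrary nonempty sets. For $a\in I\times J$ we are given coefficients $b^a,\sigma^a,\tilde\sigma^a$ on $\Theta\times\R^d$, with values in $\R^d,\R^{d\times d_1},\R^{d\times d_2}$. We are also given $\beta^a,\varsigma^a,\kappa^a$ on $\Theta$, with values in $\R^m,\R^{m\times d_2},\R$, a number $\gamma^a$, and a cost $\ell^a:\Theta\times\R\to\R$. With all coefficients evaluated at $\theta$, set
\begin{multline*}
L^a\phi(\theta)=\Ac[b^a,\sigma^a\sigma^{a\top},\tilde\sigma^a,\gamma^a\kappa^a]\phi+\beta^a\cdot D_y\phi\\
+\tfrac12\Tr(\varsigma^a\varsigma^{a\top}D^2_{yy}\phi)+\sum_l\mu\big(\varsigma_l^{a\top}D_yD_\mu\phi\,\tilde\sigma^a_l\big).
\end{multline*}
We consider the equation
\begin{equation}\label{eq:pde}
-\partial_tu=\sup_{i\in I}\inf_{j\in J}\big\{L^{ij}u+\ell^{ij}(\theta,u)\big\}\quad\text{on }\mathring\Theta.
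\end{equation}

\begin{assumption}\label{ass}
There is $L\ge1$ such that the following hold.
\begin{itemize}
\item[(i)] For every $a$, the functions $b^a,\sigma^a,\tilde\sigma^a,\beta^a,\varsigma^a,\kappa^a$ are bounded by $L$ and $L$-Lipschitz.
\item[(ii)] For every $a$, $0\le\gamma^a\le L$ and $\kappa^a\ge1/L$.
\item[(iii)] Each $\ell^a$ is nonincreasing in its last variable, and the family $(\ell^a/\kappa^a)_a$ is equicontinuous at each point of $\Theta\times\R$.
\end{itemize}
\end{assumption}

\begin{definition}
An upper semicontinuous $u:\Theta\to\R$ is a viscosity subsolution of \eqref{eq:pde} if
\[
\partial_t\phi(\theta)+\sup_i\inf_j\{L^{ij}\phi(\theta)+\ell^{ij}(\theta,u(\theta))\}\ge0
\]
whenever $\phi$ is a test function and $u-\phi$ has a local maximum, relative to $\Theta$, at $\theta\in\mathring\Theta$. Lower semicontinuous supersolutions are defined with local minima and the reverse inequality.
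\end{definition}

Dividing each term $\partial_t\phi+L^a\phi+\ell^a$ by $\kappa^a\in[1/L,L]$ does not affect these inequalities. Put $\Lc^a=(\partial_t+L^a)/\kappa^a$. This operator has the constant resampling rate $\gamma^a$ and the bounded Lipschitz coefficients $b^a/\kappa^a$, $\sigma^a/\sqrt{\kappa^a}$, and so on. Time moves at speed $1/\kappa^a$.

\emph{In Section~\ref{ss:ishii} and in Sections 5--7, the letters $b,\sigma,\tilde\sigma,\beta,\varsigma,\ell$ denote these rescaled data.}

By \eqref{eq:BQ}, for $\phi\in C^2(\HH)$,
\begin{equation}\label{eq:LBQ}
\Lc^a\phi(\theta)=D\phi(\theta)[B^a(\theta)]+\tfrac12\Tr\big(D^2\phi(\theta)Q^a(\theta)\big).
\end{equation}
Here $B^a$ and $Q^a\ge0$ are bounded and Lipschitz uniformly in $a$, the latter in trace norm.

\subsection{Ishii's lemma on the space of couplings}\label{ss:ishii}
Let $\iota>0$. We call $(u,v)$ an \emph{$\iota$-strict coercive pair} if the following hold.
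\begin{itemize}
\item The functions $u,-v:\Theta\to[-\infty,\infty)$ are not identically $-\infty$ and have compact superlevel sets.
\item If $\phi\in C^2(\HH)$ and $u-\phi$ has a finite local maximum at $\theta\in\mathring\Theta$, then $\sup_i\inf_j\{\Lc^{ij}\phi(\theta)+\ell^{ij}(\theta,u(\theta))\}\ge\iota$.
\item At finite local minima of $v-\phi$ in $\mathring\Theta$, the corresponding expression is at most $-\iota$.
\end{itemize}

Fix $\e\in(0,1]$. For $\zeta=(\theta,\theta',\pi)\in\Theta^2\times\Pc_2(\R^{2d})$ let
\begin{align*}
\Cc(\zeta)&=|e-e'|^2+W_2^2(\mu,\pi^1)+W_2^2(\mu',\pi^2),\\
U(\zeta)&=u(\theta)-v(\theta')-\tfrac1{2\e}\Cc(\zeta),\\
\Ec(\zeta)&=\tfrac K\e\big(\Cc(\zeta)+W_2^2(\mu,\mu')\big)+d\e+\sup_a\{\ell^a(\theta,u(\theta))-\ell^a(\theta',v(\theta'))\}.
\end{align*}
At $z=(z_1,z_2)\in\R^{2d}$, abbreviate $b=b^a(\theta,z_1)$ and $b'=b^a(\theta',z_2)$, and similarly for $\sigma,\tilde\sigma$. For $\rho\in[0,1]$, let $\Ac_\zeta^{a,\rho}=\Ac[\bb,\bS_\rho,\bs,\gamma^a]$ with
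\[
\bb=\binom b{b'},\qquad\bs=\binom{\tilde\sigma}{\tilde\sigma'},\qquad
\bS_\rho=\begin{pmatrix}\sigma\sigma^\top&\rho\,\sigma\sigma'^\top\\\rho\,\sigma'\sigma^\top&\sigma'\sigma'^\top\end{pmatrix}+\e^2I_{2d}.
\]
Thus pairs are resampled jointly, and $\rho$ is the correlation between their idiosyncratic noises. Let $\Tc$ be the set of $C^2$ functions on $H^{-\lambda}(\R^{2d})$ that are bounded on bounded sets.

\begin{thm}\label{thm:ishii}
Let Assumption~\ref{ass} hold and let $(u,v)$ be an $\iota$-strict coercive pair. There is $K$, depending only on $L$ and the dimensions, with the following property. For all $\e\in(0,1]$, $\rho\in[0,1]$ and $\Psi\in\Tc$, the function $U(\zeta)-\Psi(\pi)$ has a global maximizer at which either $t\vee t'=T$ or
\begin{equation}\label{eq:ishii}
\sup_a\Ac^{a,\rho}_\zeta\Psi(\pi)+\Ec(\zeta)\ge2\iota.
\end{equation}
\end{thm}

\subsection{The comparison principle}

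\begin{thm}\label{thm:comp}
Let Assumption~\ref{ass} hold. Let $u$ be a viscosity subsolution and $v$ a viscosity supersolution of \eqref{eq:pde}, with $u$ and $-v$ bounded from above. If $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$ on $\Theta$.
\end{thm}

\begin{rmk}\label{rmk:scope}
(i) Take $\gamma^a=0$, $\kappa^a=1$ and $\tilde\sigma^a$ constant. Then the theorem contains the uniqueness statement of \cite[Theorem 4.1]{BEZ}, with Lipschitz continuity in place of $d+7$ derivatives.

(ii) Let $G:\R^k\to\R$ be $L$-Lipschitz and nondecreasing in each variable. Then
\[
G(p)=\sup_q\inf_{c\in[0,L]^k}\{G(q)+c\cdot(p-q)\}.
\]
So the theorem covers $-\partial_tu=G(L^1u,\dots,L^ku)$ for any $k$ operators of the above form with $\kappa=1$. An example is $G(\mu(\Tr D_{x\mu}u),\Tr\Hc u,\Rc u)$.

(iii) The structure condition in \cite[Assumption 3.1]{BEZ} is imposed only along the derivatives of one particular penalization. We do not claim that every Hamiltonian satisfying it has the form \eqref{eq:pde}. Nor do we treat controls that are arbitrary measurable functions of $x$, as in \cite{DJS,BCEQTZ}.
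\end{rmk}

\section{Application to games with a resampled particle system}

Suppose that $\ell^a=\ell^a(\theta)$ is bounded uniformly in $a$, and let $g:\R^m\times\Pc_2(\R^d)\to\R$ be bounded and continuous. For large $N$ put $\tau=T/N^3$. Let $\Theta_N$ consist of the $\theta\in\Theta$ with $t\in\tau\mathbb Z$ and $\mu=\frac1N\sum_{k=1}^N\delta_{x_k}$.

Given $\theta\in\Theta_N\cap\mathring\Theta$ and actions $a$, the next state $\theta^+$ has time $t+\tau$. With probability $\frac12\gamma^a\kappa^a(\theta)N^2\tau$, two independent uniform indices $k,k'$ are drawn and $x_k$ is replaced by $x_{k'}$. Otherwise
\begin{align*}
x_k^+&=x_k+\tau b^a(\theta,x_k)+\sqrt\tau\,\sigma^a(\theta,x_k)\omega_k+\sqrt\tau\,\tilde\sigma^a(\theta,x_k)\omega_0,\\
y^+&=y+\tau\beta^a(\theta)+\sqrt\tau\,\varsigma^a(\theta)\omega_0,
\end{align*}
where $\omega_0,\dots,\omega_N$ are independent sign vectors. The maximizing player moves first in each round, so the value satisfies
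\begin{equation}\label{eq:dpp}
V_N(\theta)=\sup_i\inf_j\big\{\tau\ell^{ij}(\theta)+\E^{ij}V_N(\theta^+)\big\},\qquad V_N(T,\cdot)=g.
\end{equation}

\begin{thm}\label{thm:game}
Under Assumption~\ref{ass} and the conditions above, \eqref{eq:pde} has a unique bounded continuous viscosity solution $V$ with $V(T,\cdot)=g$. Moreover, $V_N(\theta_N)\to V(\theta)$ whenever $\Theta_N\ni\theta_N\to\theta$.
\end{thm}

\section{Auxiliary results}

\subsection{Variational principle and localization}
Let $\vartheta:\R^d\to[0,1]$ be smooth, with $\vartheta=0$ for $|x|\le1$ and $\vartheta=1$ for $|x|\ge2$. Put $q_R(x)=|x|^2\vartheta(x/R)$. Then $|Dq_R|\le C|x|$ and $|D^2q_R|\le C$, uniformly in $R$.

\begin{lemma}\label{lem:var}
Let $D\subset\Theta$ be nonempty, closed and bounded. Let $G:D\to\R$ be upper semicontinuous and bounded above, and let $\eta\in(0,1]$. There is a function $f=\eta\sum_{k\ge0}2^{-k}q_{R_k}$ such that $G-\mu(f)$ attains its maximum on $D$.
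\end{lemma}

\begin{proof}
Set $G_0=G$. Given $G_k$, let $s_k=\sup G_k$. Choose $\theta_k$ with $G_k(\theta_k)\ge s_k-4^{-k}$, then $R_k$ with $\mu_k(q_{R_k})\le2^{-k}$, and put $G_{k+1}=G_k-\eta2^{-k}\mu(q_{R_k})$. Then $s_{k+1}\ge s_k-2\cdot4^{-k}$. For $n>k$ it follows that
\[
s_k-\eta2^{-k}\mu_n(q_{R_k})\ge G_n(\theta_n)\ge s_k-3\cdot4^{-k}.
\]
Thus $|x|^2$ is uniformly integrable under the $\mu_n$, and $(\theta_n)$ has a limit point $\bar\theta$. For each $k$,
\[
G_k(\bar\theta)\ge\lim_ns_n\ge\sup_D(G-\mu(f)).
\]
Let $k\to\infty$.
\end{proof}

Given a compact set $\mathbf K\subset\Pc_2(\R^d)$, choose increasing radii $R_k\ge2^k$ with $\sup_{\mathbf K}\mu(q_{R_k})\le2^{-k}$. Define
\begin{equation}\label{eq:w}
w_N=|x|^2+\sum_{k=1}^Nq_{R_k},\qquad w=w_\infty.
\end{equation}
Then $\mu(w)$ is bounded on $\mathbf K$. At most $|x|$ of the terms $q_{R_k}$ are nonzero at $x$. Hence $|Dw_N|\le C(1+|x|^2)$ and $|D^2w_N|\le C(1+|x|)$ for all $N\le\infty$. Also, $w_N\ge k|x|^2$ when $N\ge k$ and $|x|\ge2R_k$. So every sequence with $\sup_N\mu_N(w_N)<\infty$ is precompact for $W_2$, and the sets $\{\mu(w)\le c\}$ are compact.

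Put $\Lambda_N(\theta)=e^{K_0(T-t)}(1+|y|^2+\mu(w_N))$ and $\Lambda=\Lambda_\infty$. These functions are affine in $\mu$, so $\Rc\Lambda_N=0$. We can therefore fix $K_0$ such that $\Lc^a\Lambda_N\le-1$ for all $a$ and all finite $N$.

\begin{lemma}\label{lem:loc}
Let $u,v$ be as in Theorem~\ref{thm:comp}, and let $\iota>0$. Then $(u-\iota\Lambda,v+\iota\Lambda)$ is an $\iota$-strict coercive pair.
\end{lemma}

\begin{proof}
The superlevel sets are closed and lie in sublevel sets of $\Lambda$, so they are compact. Let $u-\iota\Lambda-\phi$ have a finite local maximum at $\theta^*\in\mathring\Theta$. After adding $|\theta-\theta^*|_\HH^4$ to $\phi$, this maximum is strict on a small closed ball $D\subset\mathring\Theta$ on which $\phi$ is bounded.

Lemma~\ref{lem:var} with $\eta=1/N$ gives maximizers $\theta_N$ of $u-\iota\Lambda_N-\phi-\mu(f_N)$ on $D$. Comparing with $\theta^*$, we get
\[
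\liminf_N(u-\iota\Lambda_N-\phi)(\theta_N)\ge(u-\iota\Lambda-\phi)(\theta^*).
\]
In particular $\Lambda_N(\theta_N)$ is bounded, so $(\theta_N)$ is precompact. Now use $\Lambda_N\ge\Lambda_k$ for $N\ge k$, apply upper semicontinuity, and let $k\to\infty$. This shows that $\theta_N\to\theta^*$ and $(u-\iota\Lambda_N)(\theta_N)\to(u-\iota\Lambda)(\theta^*)$.

The subsolution inequality at $\theta_N$ and the monotonicity of $\ell^a$ give
\[
\sup_i\inf_j\big\{\Lc^{ij}\phi(\theta_N)+\ell^{ij}\big(\theta_N,(u-\iota\Lambda_N)(\theta_N)\big)\big\}\ge\iota-C/N.
\]
Let $N\to\infty$. The argument for $v$ is symmetric.
\end{proof}

\subsection{Smooth penalizations}

\begin{lemma}\label{lem:smooth}
Let $(u,v)$ be an $\iota$-strict coercive pair. Suppose that $u(\theta)-v(\theta')-\Phi(\theta,\theta',\xi)$ has a finite local maximum at $(\theta_*,\theta'_*,\xi_*)\in\mathring\Theta^2\times\R^N$. Assume that $\Phi$ is $C^2$ near this point in $\HH^2\times\R^N$.

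For each $a$, let $\mathbf B^a\in\HH^2\times\R^N$ have first two components $B^a(\theta_*),B^a(\theta_*')$. Let $\mathbf Q^a\ge0$ be operators on this space, with uniformly bounded trace, whose first two diagonal blocks are $Q^a(\theta_*),Q^a(\theta_*')$. Then, at the maximum point,
\[
\sup_a\Big\{D\Phi[\mathbf B^a]+\tfrac12\Tr(D^2\Phi\,\mathbf Q^a)+\ell^a(\theta_*,u(\theta_*))-\ell^a(\theta_*',v(\theta_*'))\Big\}\ge2\iota.
\]
\end{lemma}

\begin{proof}
All derivatives of $\Phi$ are taken at the maximum point, where $D_\xi\Phi=0$. Let $P$ be a finite-rank orthogonal projection on $\HH$ whose range contains $\R^{1+m}$, and let $\mathbf P=(P,P,I)$. Fix $\eta>0$. By Taylor's formula and Young's inequality, the increment of $\Phi$ along a small vector $\mathbf h$ is at most
\begin{equation}\label{eq:taylor}
D\Phi[\mathbf h]+\tfrac12\langle(D^2\Phi+4\eta)\mathbf P\mathbf h,\mathbf P\mathbf h\rangle+C_\eta|\mathbf P^\perp\mathbf h|^2-\eta|\mathbf h|^2,
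\end{equation}
with $C_\eta$ independent of $P$. Extend $u$ and $-v$ to $\HH$ by $-\infty$. For small $r_0$ define
\begin{align*}
\hat u(p)&=\sup\{u(\theta_*+h)-D_\theta\Phi[h]-C_\eta|P^\perp h|^2:Ph=p,\ |h|\le r_0\},\\
\hat v(p)&=\inf\{v(\theta'_*+h)+D_{\theta'}\Phi[h]+C_\eta|P^\perp h|^2:Ph=p,\ |h|\le r_0\}.
\end{align*}
By coercivity, $\hat u$ and $-\hat v$ are upper semicontinuous and their finite values are attained. We truncate them from below at a very negative level.

The function $\hat u(p)-\hat v(p')$, minus the finite-dimensional quadratic form in \eqref{eq:taylor}, has a local maximum at the origin. Apply the theorem on sums \cite[Theorem 3.2]{CIL} to $\hat u$, $-\hat v$ and the zero function of $\xi$. It gives $(0,X)\in\bar J^{2,+}\hat u(0)$ and $(0,X')\in\bar J^{2,-}\hat v(0)$ such that
\[
\operatorname{diag}(X,-X',0)\le D^2\Phi+5\eta\quad\text{on the range of }\mathbf P.
\]

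Take points $p_k\to0$ that realize the first closed jet, and let $h_k$ attain $\hat u(p_k)$. Coercivity and the last term of \eqref{eq:taylor} imply that $\theta_*+h_k\to\theta_*$ in $\Theta$, with convergence of the values of $u$. We use the strict subsolution inequality at these points and pass to the limit by \eqref{eq:LBQ}. It then holds at $\theta_*$ with gradient $D_\theta\Phi$ and Hessian $PXP+2C_\eta P^\perp$.

In the same way, the strict supersolution inequality holds at $\theta_*'$ with $-D_{\theta'}\Phi$ and $PX'P-2C_\eta P^\perp$. Subtracting gives the claim with $D^2\Phi$ replaced by $\mathbf P(D^2\Phi+5\eta)\mathbf P+2C_\eta\mathbf P^\perp$. Let $P\uparrow I$, using \eqref{eq:tail}, and then let $\eta\to0$.
\end{proof}

\subsection{An entropic penalization}
Fix $\e,\eta\in(0,1]$ and $f\in C_c^\infty(\R^{2d};\R^N)$. Let $\Gamma\in\Pc_2(\R^d\times\R^d\times\R^{2d})$ be the law of $(X,X',Z)$, and denote its three marginals by $\mu_\Gamma,\mu'_\Gamma,\pi_\Gamma$. Let $\mathsf N(x,x';dz)$ be the Gaussian law with mean $(x,x')$ and covariance $\e\eta I_{2d}$. Define
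\begin{align*}
c(x,x',z)&=\tfrac1{2\e}|z-(x,x')|^2,\\
R_\eta(\Gamma)&=\eta\Ent\big(\Gamma\,\big|\,\mu_\Gamma(dx)\mu'_\Gamma(dx')\mathsf N(x,x';dz)\big),\\
J_\eta(\mu,\mu',\xi)&=\inf\big\{R_\eta(\Gamma)+\tfrac1{2\eta}|\pi_\Gamma(f)-\xi|^2:\mu_\Gamma=\mu,\ \mu'_\Gamma=\mu'\big\}.
\end{align*}
In terms of mutual information $\mathcal I$ and conditional differential entropy $\mathfrak h$,
\begin{equation}\label{eq:split}
R_\eta(\Gamma)=\Gamma(c)+\eta\,\mathcal I(X;X')-\eta\,\mathfrak h(Z|X,X')+\eta d\log(2\pi\e\eta).
\end{equation}
The Donsker--Varadhan inequality, applied to $(1-\eta)c/\eta$, gives
\begin{equation}\label{eq:DV}
R_\eta(\Gamma)\ge(1-\eta)\Gamma(c)-\eta d\log(1/\eta).
\end{equation}

\begin{lemma}\label{lem:J}
The infimum defining $J_\eta$ is attained by a measure whose density with respect to $\mu\otimes\mu'\otimes\mathsf N$ is bounded above and away from zero. Near each point, $J_\eta$ is the restriction of a smooth function on an open subset of $H^{-\lambda}\times H^{-\lambda}\times\R^N$.
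\end{lemma}

\begin{proof}
For $p\in\R^N$ let $K_p(x,x')=\int e^{-p\cdot f(z)/\eta}\mathsf N(x,x';dz)$. This kernel is bounded away from zero, and $K_p-1$ is a Schwartz function that depends smoothly on $p$. For a kernel bounded above and away from zero, the Schr\"odinger system
\begin{equation}\label{eq:sch}
\psi(x)+\log\mu'\big(K_p(x,\cdot)e^{\psi'}\big)=0,\qquad\psi'(x')+\log\mu\big(K_p(\cdot,x')e^\psi\big)=0
\end{equation}
has a bounded solution \cite{CL}. The equations define $\psi,\psi'$ everywhere, as elements of the Banach algebra $\mathbb B=\R\oplus H^\lambda(\R^d)$.

The measure $\Gamma_p=e^{\psi(x)+\psi'(x')-p\cdot f(z)/\eta}\mu\otimes\mu'\otimes\mathsf N$ has first two marginals $\mu,\mu'$. For every $\Gamma$ with these marginals,
\[
R_\eta(\Gamma)+p\cdot\pi_\Gamma(f)=\eta\Ent(\Gamma|\Gamma_p)+S(\mu,\mu',p),\qquad S:=\eta\mu(\psi)+\eta\mu'(\psi').
\]
So $\Gamma_p$ minimizes the left side, and $S$ is concave in $p$.

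We show that $S$ is smooth near a given point $(\mu_*,\mu_*',p_*)$. Let elements of $H^{-\lambda}$ act on $\mathbb B$ through the convention $\mu(1)=1$. Normalize the solution by $\mu_*(\psi)=0$, and add the term $\mu_*(\psi)$ to the first equation in \eqref{eq:sch}. For probability measures, a comparison of total masses shows that this term vanishes at every solution of the modified system.

The modified system is given by a smooth map into $\mathbb B^2$. Its derivative in $(\psi,\psi')$ is
\[
(g,g')\mapsto\big(g+\E[g'(X')|X=\cdot]+\mu_*(g),\ g'+\E[g(X)|X'=\cdot]\big),
\]
where the expectations are taken under $\Gamma_{p_*}$. Since $K_p-1$ is a Schwartz function, this is a compact perturbation of the identity.

Let $(g,g')$ be in its kernel. Integrating the two components gives $\mu_*(g)=\mu_*'(g')=0$. Testing them against $g$ and $g'$ gives $\E(g(X)+g'(X'))^2=0$. The law of $(X,X')$ is equivalent to $\mu_*\otimes\mu_*'$, so $g$ and $g'$ vanish almost everywhere. By the equations they vanish everywhere. The Fredholm alternative and the implicit function theorem now give a smooth local extension of $S$, and $D_pS=\pi_{\Gamma_p}(f)$.

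The function $p\mapsto S-p\cdot\xi-\frac\eta2|p|^2$ is strongly concave. Its maximizer solves $\pi_{\Gamma_p}(f)-\xi=\eta p$, and depends smoothly on $(\mu,\mu',\xi)$ by the implicit function theorem. Finally, $\frac1{2\eta}|q|^2\ge p\cdot q-\frac\eta2|p|^2$, with equality when $q=\eta p$. So the maximum equals $J_\eta$, and $\Gamma_p$ attains the infimum.
\end{proof}

Fix $\theta,\theta'$ and $a$. Let $\omega_0,\dots,\omega_3$ be independent sign vectors, and put
\begin{align*}
T(x)&=x+\tau^2b^a(\theta,x)+\tau\sigma^a(\theta,x)\omega_1+\tau\tilde\sigma^a(\theta,x)\omega_0,\\
T'(x)&=x+\tau^2b^a(\theta',x)+\tau\sigma^a(\theta',x)\omega_2+\tau\tilde\sigma^a(\theta',x)\omega_0.
\end{align*}
Consider the Euler step
\begin{equation}\label{eq:euler}
X_\tau=T(X),\quad X'_\tau=T'(X'),\quad Z_\tau=(T(Z_1),T'(Z_2))+\tau\e\omega_3.
\end{equation}
Let $\hat\Ac^a$ be the operator \eqref{eq:A} on $\Pc(\R^{4d})$ that has the coefficients of this step, with $\omega_0$ as the common noise and with resampling rate $\gamma^a$. On functions of $\pi_\Gamma$ it reduces to $\Ac^{a,0}_\zeta$.

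\begin{lemma}\label{lem:info}
Let $\Gamma_*$ attain $J_\eta(\mu,\mu',\xi)$, and set
\[
\Jc(\Gamma)=J_\eta\big(\mu_\Gamma,\mu'_\Gamma,\pi_\Gamma(f)+\xi-\pi_{\Gamma_*}(f)\big).
\]
Then $\hat\Ac^a\Jc(\Gamma_*)\le C\Gamma_*(c)+d\e+C(N+1)\eta$, where $C$ depends only on $L$ and the dimensions.
\end{lemma}

\begin{proof}
By the definition of $J_\eta$, the difference $\Jc-R_\eta$ is maximal at $\Gamma_*$. Locally $\Jc$ is a smooth function of $\Gamma(\bk)$, where $\bk(x,x',z)=(\delta_x,\delta_{x'},f(z))$.

\emph{Step 1: The motion.} Start \eqref{eq:euler} from $\Gamma_*$, and let $\Gamma_\tau$ be the law of the result given $\omega_0$. By Taylor's formula,
\[
\E\Jc(\Gamma_\tau)-\Jc(\Gamma_*)=\tau^2\big(\hat\Ac^a-\tfrac{\gamma^a}2\Rc\big)\Jc(\Gamma_*)+o(\tau^2).
\]
The left side is at most $\E R_\eta(\Gamma_\tau)-R_\eta(\Gamma_*)$, which we estimate through \eqref{eq:split}. The Lipschitz bounds give
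\[
\E\Gamma_\tau(c)-\Gamma_*(c)\le\tau^2(C\Gamma_*(c)+d\e).
\]
Given $\omega_0$, the maps $T$ and $T'$ are independent. Hence $\mathcal I(X_\tau;X_\tau')\le\mathcal I(X;X')$ by the data processing inequality.

For small $\tau$ the map $Z\mapsto Z_\tau$ is bi-Lipschitz. Conditioning reduces entropy, so, still given $\omega_0$,
\begin{align*}
\mathfrak h(Z_\tau|X_\tau,X'_\tau)&\ge\mathfrak h(Z_\tau|X,X',\omega_1,\omega_2,\omega_3)\\
&=\mathfrak h(Z|X,X')+\E\log\big(\det DT(Z_1)\det DT'(Z_2)\big).
\end{align*}
The term of order $\tau$ in the logarithm is linear in the signs. After averaging over $\omega_0$ as well, the last expectation is at least $-C\tau^2$. Thus the motion contributes at most $C\Gamma_*(c)+d\e+C\eta$.

\emph{Step 2: Resampling.} Let $L_0^2$ denote the square integrable functions of mean zero. On $L_0^2(\Gamma_*)$ consider the quadratic form $\mathfrak q(g)=D^2J_\eta[\Gamma_*(g\bk),\Gamma_*(g\bk)]$. The map $g\mapsto\Gamma_*(g\bk)$ is Hilbert--Schmidt. So $\mathfrak q$ is of trace class, and its trace is $\Rc\Jc(\Gamma_*)$.

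For bounded $g$, compare the second derivatives of $\Jc$ and $R_\eta$ along $(1+\tau g)\Gamma_*$ at $\tau=0$. This gives
\begin{equation}\label{eq:hess}
\mathfrak q(g)\le\eta\big(\|g\|^2-\|\Pi g\|^2-\|\Pi'g\|^2\big),\qquad\Pi=\E[\,\cdot\,|X],\quad\Pi'=\E[\,\cdot\,|X'].
\end{equation}

Choose increasing finite-dimensional spaces $V_k\subset L_0^2(\mu)$ and $V_k'\subset L_0^2(\mu')$ of bounded functions, with dense unions. Put
\[
Y_k=V_k+V_k'+\operatorname{span}\{f_l-\pi_{\Gamma_*}(f_l):l\le N\}\subset L_0^2(\Gamma_*).
\]
If $g$ is orthogonal to every $Y_k$, then $\Gamma_*(g\bk)=0$. Hence the trace of $\mathfrak q$ on $Y_k$ converges to its full trace. The traces of $\|\Pi g\|^2$ and $\|\Pi'g\|^2$ on $Y_k$ are at least $\dim V_k$ and $\dim V_k'$. By \eqref{eq:hess}, the trace of $\mathfrak q$ on $Y_k$ is therefore at most
\[
\eta(\dim Y_k-\dim V_k-\dim V_k')\le\eta N.\qedhere
\]
\end{proof}

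\subsection{A microscopic corrector}

\begin{lemma}\label{lem:corr}
Let $n=2d$ and $0<\underline\sigma\le\overline\sigma$. There are $c_*,C_*>0$, depending only on $n,\underline\sigma,\overline\sigma$, with the following property. Given $\chi\in C_c^\infty(\R^n;[0,1])$, $\mathfrak m>0$ and $\bar z\in\R^n$ with $|\bar z|\le2$, there are functions $\Gc_r\in\Tc$ such that, as $r\downarrow0$ and uniformly in $\pi\in\Pc(\R^n)$:
\begin{itemize}
\item[(a)] $\Gc_r(\pi)\to0$.
\item[(b)] $|D_\mu\Gc_r(\pi,\cdot)|\le C_*r$ for small $r$. At any fixed positive distance from $\supp\chi$, this derivative is uniformly $o(r)$.
\item[(c)] Suppose that $\pi(\chi)\ge\mathfrak m/2$ and
\begin{equation}\label{eq:excl}
\pi\big(B(z,r/10)\big)\,\pi\big(B(z+r\bar z,r/10)\big)=0\quad\text{for all }z\in\supp\chi.
\end{equation}
If $\underline\sigma I\le\bS\le\overline\sigma I$, then $\Ac[\bb,\bS,\bs,\gamma]\Gc_r(\pi)\ge c_*\mathfrak m-o(1)$. The error is uniform when $\bb$, $\bs$, the Lipschitz constant of $\bs$, and $\gamma\ge0$ are bounded.
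\end{itemize}
\end{lemma}

\begin{proof}
Constants $c,C$ depend only on $n,\underline\sigma,\overline\sigma$. Terms $O(\cdot)$ may also depend on $\chi$, $\mathfrak m$ and the bounds in (c). They are uniform in $\pi$ and in the parameter $M$ below.

\emph{Step 1: Construction.} Fix $\nu>0$ with $\underline\sigma\nu^2/202-n\overline\sigma\nu\ge1$. Let $\varphi$ be the probability density proportional to $e^{-\nu\sqrt{1+|z|^2}}$, and put
\[
\varphi_r=r^{-n}\varphi(\cdot/r),\qquad\varrho=\pi*\varphi_r,\qquad\varrho^+=\varrho(\cdot+r\bar z).
\]
We have $|D^k\varphi_r|\le Cr^{-k}\varphi_r$ for $k\le2$, and $c\le\varphi_r(\cdot+r\bar z)/\varphi_r\le C$. The same bounds hold for $\varrho$.

For $M>0$ write $\alpha=\varrho/M$ and $s=\varrho\varrho^+/M^2$. Let
\[
\mathsf h(s)=(1+s)^{1/4}-1,\qquad\mathsf k(\alpha)=\frac{\alpha^2}{1+\alpha}.
\]
Then $0\le\mathsf k'\le1$ and $\mathsf k''=2(1+\alpha)^{-3}$. Moreover,
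\begin{equation}\label{eq:h}
\tfrac14\mathsf h(s)\le s\mathsf h'(s)\le\mathsf h(s),\qquad c\le\frac{\mathsf h(s)}{\min(\alpha^2,\alpha^{1/2})}\le C.
\end{equation}
With small constants $c_0,c_1$ to be fixed below, set
\[
E_M=\int\chi M\mathsf h(s)\,dz,\qquad H_M=\int\chi M\mathsf k(\alpha)\,dz,\qquad G_M=E_M+c_0H_M.
\]
The first functional measures the overlap of $\varrho$ and $\varrho^+$ at density levels near $M$. The second measures the mass above level $M$.

Take a smooth $\Upsilon$ with $0\le\Upsilon'\le1$, such that $\Upsilon(x)=x$ for $x\le c_1\mathfrak m/2$ and $\Upsilon'(x)=0$ for $x\ge c_1\mathfrak m$. Define
\[
\Gc_r(\pi)=r^2\int_r^{r^{-n-1}}\Upsilon(G_M(\pi))\,\frac{dM}M.
\]
After extending $\mathsf h,\mathsf k$ smoothly to $\R$, we have $\Gc_r\in\Tc$. The range of integration has $dM/M$-measure $(n+2)\log(1/r)$. This proves (a).

\emph{Step 2: First derivatives.} We have $\frac{\delta H_M}{\delta\mu}=\varphi_r*(\chi\mathsf k'(\alpha))$ and
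\[
\frac{\delta E_M}{\delta\mu}(z')=\int\chi Ms\mathsf h'(s)\Big(\frac{\varphi_r(z-z')}{\varrho(z)}+\frac{\varphi_r(z+r\bar z-z')}{\varrho^+(z)}\Big)dz.
\]
Hence $|\frac{\delta G_M}{\delta\mu}|\le C$. In the formula for $H_M$, we let spatial derivatives fall on $\chi\mathsf k'(\alpha)$. Together with \eqref{eq:h}, this gives
\[
|D_\mu G_M(z')|\le\int_{\supp\chi}\Big(\frac Cr\min(\alpha,\alpha^{-1/2})+O(1)\Big)\varphi_r(z-z')\,dz.
\]
Since $\int_0^\infty\min(\alpha,\alpha^{-1/2})\,dM/M=3$, statement (b) follows. In particular the drift $\bb$ contributes $O(r)$ in (c).

\emph{Step 3: Idiosyncratic noise.} Let a dot denote the operator $G\mapsto\frac12\pi(\Tr(\bS D_{x\mu}G))$. It obeys the first-order chain rule. Direct differentiation gives
\[
\tfrac12\Tr(\bS D^2\varphi(z))\ge\tfrac12\Big(\underline\sigma\nu^2\frac{|z|^2}{1+|z|^2}-n\overline\sigma\nu\Big)\varphi(z).
\]
For $z\in\supp\chi$, one of the two balls in \eqref{eq:excl} carries no mass. By the choice of $\nu$,
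\[
r^2\Big(\frac{\dot\varrho}\varrho+\frac{\dot\varrho^+}{\varrho^+}\Big)\ge1\quad\text{on }\supp\chi,\qquad\text{so that}\quad r^2\dot E_M\ge\tfrac14E_M.
\]
Next, $r^2|D^2(\chi\mathsf k'(\alpha))|\le C\chi\alpha(1+\alpha)^{-3}+O(r)$. Integrating against $\varrho$ and using \eqref{eq:h}, we get $r^2|\dot H_M|\le CE_M+O(r)$. Fix $c_0$ so small that
\begin{equation}\label{eq:Gdot}
r^2\dot G_M\ge\tfrac18E_M-O(r).
\end{equation}

We have $|\mathsf h-2s\mathsf h'|\le\mathsf h$ and $|\mathsf k-\alpha\mathsf k'|=\alpha^2(1+\alpha)^{-2}$. Hence $|M\partial_MG_M|\le CE_M$.

At $M=r$, the inequality $M\mathsf k(\alpha)\ge\varrho-M$ gives $G_M\ge c_0\mathfrak m/2-O(r)$. At $M=r^{-n-1}$, the bound $\varrho\le Cr^{-n}$ gives $G_M=O(r)$. If $c_1\le c_0/4$, then \eqref{eq:Gdot} yields
\[
\dot\Gc_r\ge c\int_r^{r^{-n-1}}\big|\partial_M\Upsilon(G_M)\big|\,dM-o(1)\ge\tfrac12cc_1\mathfrak m-o(1).
\]

\emph{Step 4: Resampling.} The functional $H_M$ is convex, so $\Rc H_M\ge0$. Write $\phi=\varphi_r(z-z')$ and $\phi^+=\varphi_r(z+r\bar z-z')$. Then
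\begin{align*}
\frac{\delta^2E_M}{\delta\mu^2}(z',z')&=\frac1M\int\chi\Big(2\mathsf h'(s)\phi\phi^++\mathsf h''(s)\frac{(\varrho^+\phi+\varrho\phi^+)^2}{M^2}\Big)dz\\
&\ge\frac1M\int\chi\big(c-C\min(\alpha,1)\big)\phi^2\,dz.
\end{align*}
We integrate in $\pi(dz')$ and use
\[
\pi*\varphi_r^2\le Cr^{-n}\varrho,\qquad\int\chi\varrho\min(\alpha,1)\,dz\le2H_M.
\]
The double integral in \eqref{eq:R} is at most $2\int\chi Ms\mathsf h'(s)\,dz\le C$. Therefore
\[
\Rc G_M\ge\frac{r^{-n}}M\big(c\,\mathfrak m-O(r)-CH_M\big)-C.
\]
Where $\Upsilon'(G_M)\ne0$ we have $H_M\le c_1\mathfrak m/c_0$. Fix $c_1$ so small that the bracket is then nonnegative for small $r$. It follows that
\[
\Rc\Upsilon(G_M)=\Upsilon'(G_M)\Rc G_M+\Upsilon''(G_M)\operatorname{Var}_\pi\Big(\frac{\delta G_M}{\delta\mu}\Big)\ge-O(1).
\]
Hence $\Rc\Gc_r\ge-O(r^2\log(1/r))$.

\emph{Step 5: Common noise.} Let $\pi_\tau=(\mathrm{id}+\tau\bs_l)_\sharp\pi$. Write $G_M=\int\chi F_M(\varrho,\varrho^+)\,dz$. The integrand satisfies $|D^kF_M|\le C\varrho^{1-k}$ for $k=0,1,2$.

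In the integral defining $G_M(\pi_\tau)$, make the bi-Lipschitz substitution $z\mapsto z+\tau\bs_l(z)$. The cutoff becomes $\chi(z+\tau\bs_l(z))\det(I+\tau D\bs_l(z))$, whose first two $\tau$-derivatives are $O(1)$. The density $\varrho$ becomes
\[
\int\varphi_r\big(z-z'+\tau(\bs_l(z)-\bs_l(z'))\big)\,\pi(dz'),
\]
and $\varrho^+$ changes similarly. For $k=1,2$, their $k$-th derivatives at $\tau=0$ are $O(\varrho_k)$, where
\[
\varrho_k(z)=\int(|z-z'|/r)^k\varphi_r(z-z')\,\pi(dz').
\]
We have $\int\varrho_k\,dz\le C$ and $\varrho_1^2\le\varrho\varrho_2$. So the first two derivatives of $G_M(\pi_\tau)$ at $0$ are $O(1)$. This gives $\Hc_\bs\Gc_r=O(r^2\log(1/r))$.

Steps 2--5 together prove (c).
\end{proof}

\section{Proof of Ishii's lemma on couplings}

Steps 1 and 2 treat $\rho=0$ by means of the entropic penalization. Step 3 improves the inequality with the corrector, and Step 4 uses the improvement to increase $\rho$.

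\begin{proof}[Proof of Theorem~\ref{thm:ishii}]
We use the narrow topology for $\pi$. The function $U$ then has compact superlevel sets, and each of its summands is upper semicontinuous and bounded above. This has the following consequence.
\begin{itemize}
\item[(S)] Every maximizing sequence of $U-\Psi$ has a subsequence that converges to a maximizer. Along it, each summand of $U$ converges. Hence so do $\Ec$ and $\sup_a\Ac^{a,\rho}_\zeta\Psi$.
\end{itemize}
The alternative $t\vee t'=T$ is preserved under limits. In each approximation below we may therefore assume that it does not occur.

\emph{Step 1: Cylindrical functions and $\rho=0$.} Let $\Psi(\pi)=F(\pi(f))$, with $f\in C_c^\infty(\R^{2d};\R^N)$ and $F\in C^2(\R^N)$. We may assume that $F$ is bounded. Consider
\[
u(\theta)-v(\theta')-\Phi(\theta,\theta',\xi),\qquad\Phi=\tfrac1{2\e}|e-e'|^2+J_\eta(\mu,\mu',\xi)+F(\xi).
\]
The function $J_\eta$ is continuous, nonnegative and coercive in $\xi$. So the maximum $m_\eta$ is attained, say at $(\theta_\eta,\theta_\eta',\xi_\eta)$. Let $\Gamma_\eta$ attain $J_\eta$ there. Put $\pi_\eta=\pi_{\Gamma_\eta}$ and $\zeta_\eta=(\theta_\eta,\theta'_\eta,\pi_\eta)$.

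We claim that $\liminf_{\eta\to0}m_\eta\ge\max(U-\Psi)$. Let $\zeta$ be a maximizer of $U-\Psi$. By gluing, there are $X\sim\mu$, $X'\sim\mu'$ and $Z\sim\pi$ with
\[
\E|Z-(X,X')|^2=W_2^2(\mu,\pi^1)+W_2^2(\mu',\pi^2).
\]
Take a finite Borel partition of $\R^d$. Draw $\hat X$ and $\hat X'$ conditionally independently from $\mu$ and $\mu'$, conditioned on the cells of $X$ and $X'$. Put $\hat Z=(\hat X,\hat X')+Z-(X,X')+G$, where $G$ is an independent Gaussian vector with small covariance.

The law $\hat\Gamma$ of $(\hat X,\hat X',\hat Z)$ has a bounded density with respect to $\mu\otimes\mu'\otimes dz$. By \eqref{eq:split}, $\limsup_\eta R_\eta(\hat\Gamma)\le\hat\Gamma(c)$. Use $\xi=\pi_{\hat\Gamma}(f)$ as a competitor. Refining the partition and letting $G\to0$ proves the claim.

It follows that $R_\eta(\Gamma_\eta)$ and $|\xi_\eta-\pi_\eta(f)|^2/\eta$ are bounded. By \eqref{eq:DV},
\[
m_\eta\le U(\zeta_\eta)-\Psi(\pi_\eta)-\Delta_\eta+o(1),
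\]
where
\[
\Delta_\eta=\Gamma_\eta(c)-\tfrac1{2\e}\big(W_2^2(\mu_\eta,\pi_\eta^1)+W_2^2(\mu'_\eta,\pi^2_\eta)\big)\ge0.
\]
Thus $(\zeta_\eta)$ is a maximizing family for $U-\Psi$, and $\Delta_\eta\to0$.

By Lemma~\ref{lem:J}, we may apply Lemma~\ref{lem:smooth} at $(\theta_\eta,\theta'_\eta,\xi_\eta)$. To define $\mathbf B^a$ and $\mathbf Q^a$, use \eqref{eq:BQ} for $\hat\Ac^a$, $\Gamma_\eta$ and $\bk=(\delta_x,\delta_{x'},f(z))$. Append the drifts of $e,e'$ to $B$, and append $(0,\varsigma^a_l(\theta_\eta))$ and $(0,\varsigma^a_l(\theta'_\eta))$ to the $l$-th common noise vector. The components and diagonal blocks are the required ones, because $\Gamma_\eta$ has marginals $\mu_\eta,\mu'_\eta$ and both copies have the same rate $\gamma^a$.

The first term of $\Phi$ contributes at most $Cd_\Theta^2(\theta_\eta,\theta_\eta')/\e$. The second is estimated by Lemma~\ref{lem:info}. The third contributes $\Ac^{a,0}_{\zeta_\eta}\Psi(\pi_\eta)+o(1)$, uniformly in $a$. Since $\Delta_\eta\to0$, a suitable choice of $K$ gives
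\[
\sup_a\Ac^{a,0}_{\zeta_\eta}\Psi(\pi_\eta)+\Ec(\zeta_\eta)\ge2\iota-o(1).
\]
Property (S) now gives \eqref{eq:ishii}.

\emph{Step 2: General $\Psi$ and $\rho=0$.} Choose an orthonormal basis of $H^\lambda(\R^{2d})$ consisting of $C_c^\infty$ functions. Let $P_N$ be the associated projections in $H^{-\lambda}$. The functions $\Psi_N=\Psi\circ P_N$ are cylindrical and uniformly bounded on probability measures. They converge to $\Psi$ uniformly on compact sets.

The points given by Step 1 therefore lie in a compact set and form a maximizing sequence for $U-\Psi$. Along them, $\Ac^{a,0}_\zeta(\Psi_N-\Psi)\to0$ uniformly in $a$, by \eqref{eq:tail} and the continuity of $D\Psi$ and $D^2\Psi$. We conclude by (S).

\emph{Step 3: The gain.} Suppose that the theorem holds for some $\rho\in[0,1]$. Let $\Psi\in\Tc$, and let $\pi_0$ be the last component of a maximizer of $U-\Psi$. Replace $\Psi$ by $\Psi+\|\pi-\pi_0\|^4_{H^{-\lambda}}$. Every maximizer of the new problem solves the old one and has last component $\pi_0$. The first two derivatives at $\pi_0$ are unchanged. Put
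\[
A(z)=D_{z_1}D_{z_2}\frac{\delta\Psi}{\delta\mu}(\pi_0,z)\in\R^{d\times d},
\]
and let $|A|$ be its operator norm. We show that some maximizer has $t\vee t'=T$ or satisfies
\begin{equation}\label{eq:gain}
\sup_a\Ac^{a,\rho}_\zeta\Psi(\pi_0)+\Ec(\zeta)\ge2\iota+\frac{c_*}{20C_*}\,\pi_0(|A|).
\end{equation}
Here $c_*,C_*$ are given by Lemma~\ref{lem:corr} with $\underline\sigma=\e^2$ and $\overline\sigma=1+2\sup|\sigma|^2$. They depend neither on $\rho$ nor on $\Psi$. We may assume that $\pi_0(|A|)>0$.

Cover a large compact subset of $\{A\ne0\}$ by a fine grid of cubes with $\pi_0$-null faces. This yields finitely many $\chi_k\in C_c^\infty(\R^{2d};[0,1])$ with disjoint supports, and matrices $A_k\ne0$, such that $\mathfrak m_k:=\pi_0(\chi_k)>0$ and
\[
|A-A_k|\le\tfrac1{20}|A_k|\ \text{ near }\supp\chi_k,\qquad\sum_k|A_k|\mathfrak m_k\ge\tfrac12\pi_0(|A|).
\]
Choose unit vectors $p_k,p_k'$ with $p_k^\top A_kp_k'=|A_k|$. Let $\Gc_r^k$ be the corrector associated with $\chi_k$, $\mathfrak m_k$ and $\bar z_k=(p_k,p_k')$. Set
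\[
\Psi_r=\Psi-\frac1{10C_*}\sum_k|A_k|\,\Gc_r^k\in\Tc.
\]
Let $\zeta_r$ be the maximizer of $U-\Psi_r$ given by the theorem for $\rho$. By Lemma~\ref{lem:corr}(a) and (S), a subsequence converges to a maximizer $\zeta$ of $U-\Psi$. In particular $\pi_r\to\pi_0$.

The function $U$ depends on $\pi$ only through its marginals. So $\pi_r$ minimizes $\Psi_r$ over the convex set of couplings of $\pi_r^1$ and $\pi_r^2$. By the first-order condition, it is an optimal plan for the bounded continuous cost $\psi_r=\frac{\delta\Psi_r}{\delta\mu}(\pi_r,\cdot)$. The support of such a plan is cyclically monotone \cite{GM}. Thus, for $z,z'\in\supp\pi_r$,
\begin{equation}\label{eq:mono}
\psi_r(z_1,z_2)+\psi_r(z_1',z_2')-\psi_r(z_1,z_2')-\psi_r(z_1',z_2)\le0.
\end{equation}

Suppose that \eqref{eq:excl} fails for $\pi_r$, $\chi_k$ and $\bar z_k$. Then there are $z,z'\in\supp\pi_r$, within $O(r)$ of $\supp\chi_k$, with $|z-z'-r\bar z_k|\le r/5$. The contribution of $\Psi$ to \eqref{eq:mono} is $(z_1-z_1')^\top\bar A(z_2-z_2')$, where $\bar A$ is an average of its mixed Hessian at $\pi_r$. For small $r$ we have $|\bar A-A_k|\le|A_k|/10$. So this contribution is at least
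\[
\Big(1-\frac25-\frac1{25}-\frac{36}{250}\Big)|A_k|r^2>\frac25|A_k|r^2.
\]
By Lemma~\ref{lem:corr}(b), the correctors contribute at most
\[
2\cdot\frac{6r}5\Big(\frac{|A_k|r}{10}+o(r)\Big)=\frac6{25}|A_k|r^2+o(r^2)
\]
in absolute value. This contradicts \eqref{eq:mono} when $r$ is small.

Hence Lemma~\ref{lem:corr}(c) applies at $\pi_r$ for every $k$. It gives
\[
2\iota\le\sup_a\Ac^{a,\rho}_{\zeta_r}\Psi(\pi_r)+\Ec(\zeta_r)-\frac{c_*}{10C_*}\sum_k|A_k|\mathfrak m_k+o(1).
\]
Letting $r\to0$ proves \eqref{eq:gain}.

\emph{Step 4: Iteration.} For $\rho'\in[0,1]$,
\[
\big|(\Ac^{a,\rho'}_\zeta-\Ac^{a,\rho}_\zeta)\Psi(\pi_0)\big|=|\rho'-\rho|\,\big|\pi_0(\Tr(\sigma^\top A\sigma'))\big|\le C|\rho'-\rho|\,\pi_0(|A|).
\]
By \eqref{eq:gain}, the theorem for $\rho$ implies the theorem for every $\rho'\in[0,1]$ with $|\rho'-\rho|\le c_*/(20CC_*)$. This step size does not depend on $\rho$ or $\Psi$. Starting from Step 2, we cover $[0,1]$ in finitely many steps.
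\end{proof}

\section{Proof of the comparison principle}

We apply Theorem~\ref{thm:ishii} with $\rho=1$ to truncations of the quadratic transport cost. This cost is linear in the coupling, so resampling has no effect on it.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\emph{Step 1: Localization.} Suppose that $u(\theta_0)>v(\theta_0)$ for some $\theta_0$. Construct $w$ as in \eqref{eq:w} for $\mathbf K=\{\mu_0\}$, and replace $(u,v)$ by $(u-\iota\Lambda,v+\iota\Lambda)$ with $\iota$ small. By Lemma~\ref{lem:loc}, the new pair is $\iota$-strict and coercive. It still satisfies $u(\theta_0)>v(\theta_0)$ and $u(T,\cdot)\le v(T,\cdot)$.

\emph{Step 2: Doubling.} Put $q(z)=|z_1-z_2|^2$ and $\mathcal Q(\zeta)=\Cc(\zeta)+\pi(q)$. The triangle inequality gives $d_\Theta^2(\theta,\theta')\le3\mathcal Q(\zeta)$. Let
\[
m_\e=\max_\zeta\big\{u(\theta)-v(\theta')-\tfrac1{2\e}\mathcal Q(\zeta)\big\}\ge u(\theta_0)-v(\theta_0)>0.
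\]
The numbers $m_\e$ converge monotonically as $\e\downarrow0$. Every maximizer $\zeta_\e$ satisfies $m_{2\e}\ge m_\e+\mathcal Q(\zeta_\e)/(4\e)$. Hence
\begin{equation}\label{eq:small}
\mathcal Q(\zeta_\e)/\e\to0.
\end{equation}
The points $\theta_\e,\theta_\e'$ stay in a compact set, and $u>v$ at each of their limit points. So, for small $\e$, every maximizer has $t_\e\vee t_\e'<T$. The values $u(\theta_\e)>v(\theta'_\e)$ are bounded. Assumption~\ref{ass}(iii) therefore gives
\begin{equation}\label{eq:cost}
\limsup_{\e\to0}\ \sup_a\{\ell^a(\theta_\e,u(\theta_\e))-\ell^a(\theta'_\e,v(\theta'_\e))\}\le0.
\end{equation}

\emph{Step 3: The contradiction.} Fix a small $\e$. Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R^{2d};[0,1])$ is radially nonincreasing and equals one on the unit ball. Apply Theorem~\ref{thm:ishii} with $\rho=1$ to $\Psi_R(\pi)=\pi(q\chi_R)/(2\e)$, and call the resulting point $\zeta^R$.

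These points lie in a fixed superlevel set of $U$. We have $\Psi_R\uparrow\pi(q)/(2\e)$. As in Lemma~\ref{lem:loc}, a subsequence converges to a maximizer $\zeta_\e$ from Step 2. Along it, $\Psi_R(\pi^R)$ and each summand of $U$ converge to their values at the limit. In particular \eqref{eq:ishii} holds at $\zeta^R$ for large $R$ in this subsequence.

Since $\Psi_R$ is linear,
\[
\Ac^{a,1}_\zeta\Psi_R(\pi)=\tfrac1{2\e}\pi\big(\mathbf L(q\chi_R)\big),\qquad\mathbf L=\bb\cdot D+\tfrac12\Tr\big((\bS_1+\bs\bs^\top)D^2\big).
\]
Moreover,
\begin{align*}
\mathbf Lq&=2(z_1-z_2)\cdot(b-b')+|\sigma-\sigma'|^2+|\tilde\sigma-\tilde\sigma'|^2+2d\e^2\\
&\le C\big(q+d_\Theta^2(\theta,\theta')\big)+2d\e^2.
\end{align*}
The terms with derivatives of $\chi_R$ are bounded by $C|z|\mathbf 1_{|z|\ge R}$. Their integrals tend to zero, because the $\pi^R$ have bounded second moments. Letting $R\to\infty$ in \eqref{eq:ishii}, we obtain
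\[
2\iota\le\frac C\e\mathcal Q(\zeta_\e)+2d\e+\sup_a\{\ell^a(\theta_\e,u(\theta_\e))-\ell^a(\theta'_\e,v(\theta'_\e))\},
\]
with $C$ independent of $\e$. This contradicts \eqref{eq:small} and \eqref{eq:cost}.
\end{proof}

\section{Proof of convergence for the particle games}

We use the half-relaxed limits of Barles and Souganidis \cite{BS}. The function $w$ from \eqref{eq:w} compensates for the lack of local compactness. In this section the data are the original, unscaled ones.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
\emph{Step 1: Consistency.} The increment $\theta^+-\theta$ has norm $O(1/N)$ in $\HH$. A resampling move has mean zero in the measure variable and covariance $2N^{-2}\Cov_\mu(\delta_x)$. It occurs with probability $\frac12\gamma^a\kappa^aN^2\tau=O(1/N)$. The signs $\omega_1,\dots,\omega_N$ contribute only $O(\tau/N)$ to the covariance of the increment.

Let $\Theta_N\cap\mathring\Theta\ni\theta_N\to\theta$, and let $\phi$ be a test function. Taylor's formula gives, uniformly in $a$,
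\begin{equation}\label{eq:cons}
\tau^{-1}\big(\E^a\phi(\theta_N^+)-\phi(\theta_N)\big)\to\partial_t\phi(\theta)+L^a\phi(\theta).
\end{equation}
All successors of $\theta_N$ converge to $\theta$ uniformly, because uniform integrability gives $\max_k|x_k|^2/N\to0$. The derivative bounds for $w$ yield
\begin{equation}\label{eq:wstep}
\E^a\mu^+(w)\le\mu(w)+C\tau(1+\mu(|x|^2)).
\end{equation}

\emph{Step 2: The viscosity inequalities.} The $V_N$ are uniformly bounded. Let $\overline V(\theta)$ and $\underline V(\theta)$ be the upper and lower limits of $V_N(\theta')$ as $N\to\infty$ and $\Theta_N\ni\theta'\to\theta$. They are upper and lower semicontinuous, respectively, and $\underline V\le\overline V$.

Let $\overline V-\phi$ have a local maximum at $\theta^*\in\mathring\Theta$. We may assume that it is strict on a small closed ball $D\subset\mathring\Theta$. Along a subsequence, choose $\theta_N^*\to\theta^*$ with $V_N(\theta^*_N)\to\overline V(\theta^*)$. Choose $w$ such that $C_0:=\sup_N\mu_N^*(w)<\infty$.

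For $\eta>0$, let $\theta_N$ maximize $V_N-\phi-\eta\mu(w)$ on $D\cap\Theta_N$ up to an error $\tau^2$. These points lie in a compact set. Any limit point $\theta^\eta$ satisfies
\[
(\overline V-\phi)(\theta^\eta)-\eta\mu^\eta(w)\ge(\overline V-\phi)(\theta^*)-\eta C_0.
\]
Hence $\mu^\eta(w)\le C_0$. By compactness and strictness, $\theta^\eta\to\theta^*$ as $\eta\to0$.

For small $\eta$, the successors of $\theta_N$ eventually lie in $D$. Then \eqref{eq:dpp}, \eqref{eq:cons} and \eqref{eq:wstep} give
\[
\partial_t\phi(\theta^\eta)+\sup_i\inf_j\{L^{ij}\phi(\theta^\eta)+\ell^{ij}(\theta^\eta)\}\ge-C\eta.
\]
Letting $\eta\to0$ shows that $\overline V$ is a subsolution. Symmetrically, $\underline V$ is a supersolution.

\emph{Step 3: The terminal condition.} Let $\Theta_N\ni\theta_N\to\theta$ with $t=T$. Run the chain from $\theta_N$ with arbitrary adapted actions, and let $\hat\theta_N$ be its final state. Each increment has conditional mean and variance $O(\tau)$ in $\HH$, so
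\[
\E|\hat\theta_N-\theta_N|_\HH^2\le C(T-t_N).
\]
Choose $w$ with $\sup_N\mu_N(w)<\infty$. By \eqref{eq:wstep} and Gr\"onwall's inequality, $\E\hat\mu_N(w)$ is bounded. On each compact set $\{\mu(w)\le c\}$, the topologies of $H^{-\lambda}$ and $W_2$ agree. Thus $\hat\theta_N\to\theta$ in probability, uniformly over the actions. It follows that $V_N(\theta_N)\to g(y,\mu)$.

Theorem~\ref{thm:comp} now gives $\overline V\le\underline V$. The common value $V$ is a bounded continuous viscosity solution, and $V_N$ converges to it as stated. Uniqueness also follows from Theorem~\ref{thm:comp}.
\end{proof}

\end{document}
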